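# A Short Weak-Duality Proof of the Energy–Backlog Tradeoff for Fog Computing with Out-of-Date Incentives

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tit-for-tat incentives can induce selfish devices to process each other's tasks, but in a multi-hop network the incentives arrive late. Lyu *et al.* showed that their distributed scheduler, with control parameter $V$, still comes within $O(1/V)$ of the offline minimum energy while keeping an $O(V)$ backlog. This paper proves that result, with the original constants, from two elementary inequalities and a telescoping sum. One inequality is weak duality. The other shows that outdated incentives only misprice energy by a bounded amount. We assume bounded i.i.d. network states, divisible tasks, bounded signaling delays, and a feasible offline problem in which no scheduled bit is lost. As in the original analysis, the backlog bound uses a Slater condition and counts the scheduler among the schedules of the offline problem. The proof needs neither an optimal stationary policy nor strong duality.

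**Index Terms**—Fog computing, out-of-date information, Lyapunov optimization, weak duality

## I. INTRODUCTION

Fog computing lets a mobile device pass demanding tasks to its peers. Because the peers are selfish, the help that each device receives has to be matched by the help that it gives. Such tit-for-tat constraints were studied for peer-to-peer networks in [2]. Over multiple hops they raise a further difficulty: each device must act on outdated accounts of the others.

In [1], Lyu *et al.* proposed a distributed scheduler for this setting. They proved that outdated incentives reduce its per-slot objective by at most a constant [1, Theorem 3], and concluded that the energy–backlog tradeoff survives the delay [1, (36) and (37)]. We take these three bounds together as their main theorem. The delay-free bounds [1, Theorems 1 and 2] are a special case.

The comparison with the offline optimum is not proved in [1]. It is imported from [3, Theorem 4.8], which rests on the fact that stationary randomized policies approach the optimum; see also [4, Theorem 6]. In [5, Section II], a short account of this route forms the convex set of achievable one-slot expectations, takes its closure, and passes to an optimal point. In [6], the drift is bounded by a dual function instead, and the bound on that function is deduced from a strong duality theorem. In [7], weak duality is used to compare a dual descent method with the hindsight optimum, for finite-horizon allocation of resources that cannot be replenished. As for delays, it was observed in [8] that boundedly outdated queues cost an additive constant per slot. Delayed multipliers were also analyzed in [9], [10].

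This paper gives a self-contained proof of the main theorem of [1] under the assumptions of Sections II and III-A. Its closest antecedents are the drift argument of [6] and the use of weak duality in [7]. The quadratic drift goes back to [11], and the additive view of delay is that of [8]. None of these tools is claimed as new. The contributions are as follows.

- The offline optimum is handled by averaging one pointwise inequality along the competing schedule. This removes the construction of stationary policies and all convexity and compactness arguments. It also applies directly to schedules that know the future.
- The incentives are absorbed into a price of energy. One estimate then replaces the three weight estimates of [1] and its separate comparisons for processors and links.
- The energy bound, the backlog bound and the tit-for-tat balance are all read from one inequality, which holds at every finite horizon.

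Table I compares the arguments.

**TABLE I: How the optimum enters the analysis**

| Analysis | Setting | Link to the optimum |
|---|---|---|
| [1], through [3] | Fog network, i.i.d. states, delays | Optimality of stationary randomized policies |
| [5] | Time-average constraints, i.i.d. states | Optimal point of a compact convex set |
| [6] | Queueing network, Markov states | Convexification, Carathéodory's theorem, strong duality |
| [7] | Finite budgets, no queues | Weak duality |
| This paper | Fog network, i.i.d. states, delays | Weak duality |

Section II describes the model. Section III states the problem and proves the duality bound. Section IV treats the delay and proves the theorem, and Section V concludes.

## II. SYSTEM MODEL

We use the model of [1], with $N$ devices, divisible tasks, and slots of length $T$. The network state $\omega(t)$ at slot $t$ consists of the following non-negative quantities:

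- the task arrivals $A_i(t)\le A_i^{\max}$;
- the available CPU cycles $F_i(t)\le F_iT$;
- the link rates $C_{ij}(t)\le C_{ij}^{\max}$, set to zero for absent links;
- the transmission energies per bit $\eta_{ij}(t)\le\eta_{ij}^{\max}$.

The states are i.i.d. across slots. A CPU cycle at device $i$ costs energy $\eta_i\ge0$. A task bit of device $s$ needs $\rho_s\ge\rho_{\min}>0$ cycles and produces $\xi_s\le\xi_{\max}$ bits of results.

A decision $x=(f,b,d)\ge0$ specifies what each device $i$ does for each owner $s$. It spends $f_i^{(s)}$ cycles, and sends $b_{ij}^{(s)}$ task bits and $d_{ij}^{(s)}$ result bits to device $j$. The set $\mathcal X(\omega(t))$ of admissible decisions is given by

$$\sum_s f_i^{(s)}\le F_i(t),\qquad \sum_s\big(b_{ij}^{(s)}+d_{ij}^{(s)}\big)\le C_{ij}(t)T. \tag{1}$$

The energy that device $i$ spends for device $s$ is

$$E_i^{(s)}=\eta_if_i^{(s)}+\sum_j\eta_{ij}(t)\big(b_{ij}^{(s)}+d_{ij}^{(s)}\big).$$

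The total energy is $E=\sum_{i,s}E_i^{(s)}$. Device $i$ receives help $S_i=\sum_{j\ne i}E_j^{(i)}$ and gives help $H_i=\sum_{s\ne i}E_i^{(s)}$. The vector of incentives evolves as

$$Z(t+1)=Z(t)+S(t)-H(t),\qquad Z(0)=0. \tag{2}$$

Device $i$ keeps a task queue $Q_i^{(s)}$ and a result queue $D_i^{(s)}$ for each owner $s$, with $D_s^{(s)}\equiv0$. Their scheduled inputs and outputs are listed in Table II.

**TABLE II: Inputs and outputs of the queues**

| Queue | Input | Output |
|---|---|---|
| $Q_i^{(s)}$ | $A_i(t)\mathbf 1_{\{s=i\}}+\sum_jb_{ji}^{(s)}$ | $f_i^{(s)}/\rho_s+\sum_jb_{ij}^{(s)}$ |
| $D_i^{(s)}$, $i\neq s$ | $\xi_sf_i^{(s)}/\rho_s+\sum_jd_{ji}^{(s)}$ | $\sum_jd_{ij}^{(s)}$ |

Collect the backlogs, inputs and outputs in vectors $q(t)$, $a(t)$ and $\mu(t)$, and let $B(t)=\|q(t)\|_1$ be the total backlog. As in [1, (7) and (8)], we have, entrywise,

$$0\le q(t+1)\le[q(t)-\mu(t)]^++a(t),\qquad q(0)=0. \tag{3}$$

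By (1), every admissible decision satisfies

$$E\le\theta:=T\sum_i\Big(\eta_iF_i+\sum_j\eta_{ij}^{\max}C_{ij}^{\max}\Big),$$

$$\|a\|_1+\|\mu\|_1\le M:=\sum_i\Big(A_i^{\max}+\frac{(1+\xi_{\max})F_iT}{\rho_{\min}}+2T\sum_jC_{ij}^{\max}\Big).$$

## III. ONLINE SCHEDULING AND WEAK DUALITY

### A. Problem Statement

A *schedule* is a sequence of random decisions $x(t)\in\mathcal X(\omega(t))$ with backlogs obeying (3). It may depend on all states, including future ones.

Inequality (3) alone would let a schedule discard every task at no cost, so it does not define a meaningful offline problem. We call a schedule *lossless* if it also obeys

$$q(t+1)\ge q(t)+a(t)-\mu(t). \tag{4}$$

Both usual conventions give (4): scheduling only bits that are present [4, Section VI], and filling unused allocations with null bits, so that the upper bound in (3) is attained [6].

Write $\overline X_n=\frac1n\sum_{t<n}\mathbb E[X(t)]$. The offline problem is

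$$\mathbf P:\qquad E^{\rm opt}=\inf\ \liminf_{n\to\infty}\overline E_n,$$

where the infimum is over lossless schedules that are *balanced* and *strongly stable*, meaning respectively that

$$\lim_{n\to\infty}\overline{(S-H)}_n=0,\qquad \limsup_{n\to\infty}\overline B_n<\infty. \tag{5}$$

Since $\sum_i(S_i-H_i)=0$, balance is equivalent to the one-sided tit-for-tat constraint of [1], namely $\limsup_n\overline{(S_i-H_i)}_n\le0$ for all $i$.

A schedule has *slack* $\varepsilon\ge0$ if it is balanced and every entry of $\overline{(a-\mu)}_n$ has limit superior at most $-\varepsilon$. The *Slater condition* requires some schedule to have slack $\varepsilon>0$, and $E^\varepsilon$ denotes the value of $\liminf_n\overline E_n$ for that schedule. The policy assumed in [1, Appendix B] is such a schedule.

### B. Distributed Operations via Energy Prices

Fix $V>0$. For $w=(q,Z)$ with $q\ge0$ and $Z\in\mathbb R^N$, define

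$$\Lambda(x;w,\omega)=VE+q\cdot(a-\mu)+Z\cdot(S-H). \tag{6}$$

For $i\ne s$, the energy $E_i^{(s)}$ occurs once in $S_s$ and once in $H_i$. Hence

$$\Lambda=\sum_{i,s}p_{is}E_i^{(s)}+q\cdot(a-\mu),\qquad p_{is}=V+Z_s-Z_i. \tag{7}$$

The incentives therefore matter only through $p_{is}$, the price of a unit of energy spent by device $i$ for device $s$.

By Table II, the coefficients of $f_i^{(s)}$, $b_{ij}^{(s)}$ and $d_{ij}^{(s)}$ in $-\Lambda$ are

$$\begin{aligned}
\alpha_i^{(s)}&=\big(Q_i^{(s)}-\xi_sD_i^{(s)}\big)/\rho_s-p_{is}\eta_i,\\
\beta_{ij}^{(s)}&=Q_i^{(s)}-Q_j^{(s)}-p_{is}\eta_{ij}(t),\\
\gamma_{ij}^{(s)}&=D_i^{(s)}-D_j^{(s)}-p_{is}\eta_{ij}(t).
\end{aligned} \tag{8}$$

These are the weights of [1, (16), (19) and (20)]. Thus $-\Lambda$ is the objective of the per-slot problem **P1** of [1], up to a term independent of $x$.

The constraints (1) separate over processors and links. For any prices, (7) is therefore minimized by the *largest-weight rule*: each processor and each link gives its whole capacity to a variable of largest weight if that weight is positive, and otherwise idles.

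### C. Comparison with the Offline Optimum

Define the dual function

$$G(w)=\mathbb E\Big[\min_{x\in\mathcal X(\omega)}\Lambda(x;w,\omega)\Big],$$

where $\omega$ has the common law of the states. The largest-weight rule gives the minimum explicitly, so it is measurable, and bounded for bounded $w$.

**Lemma 1.** *Let $w=(q,Z)$ with $q\ge0$. If a schedule has slack $\varepsilon\ge0$ and $e=\liminf_n\overline E_n$, then*

$$G(w)\le Ve-\varepsilon\|q\|_1. \tag{9}$$

*If $\mathbf P$ is feasible, then $G(w)\le VE^{\rm opt}$.*

*Proof.* Keep $w$ fixed and deterministic. However the schedule chooses $x(t)$, the value $\Lambda(x(t);w,\omega(t))$ is at least the minimum over $\mathcal X(\omega(t))$. Taking expectations and averaging over $t<n$ gives

$$G(w)\le V\overline E_n+q\cdot\overline{(a-\mu)}_n+Z\cdot\overline{(S-H)}_n.$$

Letting $n\to\infty$ along a subsequence on which $\overline E_n\to e$ proves (9).

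For the last claim, it suffices to check the standard fact that a feasible schedule has slack $0$ (cf. [4, Theorems 3 and 4]). Let $y_t=\mathbb E[B(t)]$ be its mean backlog. By (3), $y_{t+1}-y_t\le M$, so strong stability gives

$$y_n^2=\sum_{t<n}(y_{t+1}-y_t)(y_{t+1}+y_t)\le2M\sum_{t\le n}y_t=O(n).$$

Summing (4) shows that every entry of $\overline{(a-\mu)}_n$ is at most $y_n/n$, which tends to $0$. Now apply (9) with $\varepsilon=0$ and take the infimum over feasible schedules. ∎

## IV. PERFORMANCE UNDER OUT-OF-DATE KNOWLEDGE

After each slot $\tau$, the devices report the energies $E_i^{(s)}(\tau)$. Let $\delta$ bound the signaling delay in slots. At slot $t$, device $i$ forms an estimate $\hat Z_s^{(i)}(t)$ by summing (2) over all reports of slots $\tau<t-\delta$ and any subset of the reports of slots $t-\delta\le\tau<t$. The empty subset gives the estimate $Z_s(t-\delta)$ used in [1].

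> **Algorithm 1** (Lyu *et al.* [1]). At slot $t$, each device $i$:
>
> 1. observes its processor, its links, and its own and its neighbors' backlogs;
> 2. evaluates (8) with the prices $\hat p_{is}=V+\hat Z_s^{(i)}(t)-\hat Z_i^{(i)}(t)$;
> 3. applies the largest-weight rule and reports the energies $E_i^{(s)}(t)$.

From now on, $x(t)$ and $w(t)=(q(t),Z(t))$ refer to Algorithm 1. The delivery of reports and the breaking of ties do not depend on future states, so $w(t)$ is independent of $\omega(t)$.

Write $\Lambda_t(x)=\Lambda(x;w(t),\omega(t))$, and let $\hat\Lambda_t(x)$ be the same expression (7) with $\hat p_{is}$ in place of $p_{is}$. By Section III-B, $x(t)$ minimizes $\hat\Lambda_t$.

**Lemma 2.** *With $\kappa=2\delta\theta$, every $x\in\mathcal X(\omega(t))$ satisfies*

$$|\hat\Lambda_t(x)-\Lambda_t(x)|\le\kappa E(x)\le\kappa\theta.$$

*Proof.* The error $Z_s(t)-\hat Z_s^{(i)}(t)$ is the omitted help received by $s$ minus the omitted help given by $s$. Both amounts lie in $[0,\delta\theta]$. Hence $|\hat p_{is}-p_{is}|\le\kappa$, and the claim follows from (7). ∎

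We use the constants of [1]. The first is $C=2\kappa\theta=4\delta\theta^2$. The second is any $U$ such that, at every slot,

$$U\ge\tfrac12\,\mathbb E\big[\|a(t)\|^2+\|\mu(t)\|^2+\|S(t)\|^2+\|H(t)\|^2\big], \tag{10}$$

where $\|\cdot\|$ is the Euclidean norm. This is the requirement [1, (41)], and $U=M^2/2+\theta^2$ always meets it.

**Theorem 1.** *In the model of Section II, with $V>0$ and signaling delays at most $\delta$, Algorithm 1 has the following properties.*

*(a) At every slot, outdated incentives cost at most $C$ in the per-slot problem:*

$$\Lambda_t(x(t))\le\min_{x\in\mathcal X(\omega(t))}\Lambda_t(x)+C.$$

*(b) If $\mathbf P$ is feasible, the algorithm is balanced and, for every $n\ge1$,*

$$\overline E_n\le E^{\rm opt}+\frac{U+C}{V}. \tag{11}$$

*(c) Under the Slater condition, the algorithm is balanced and strongly stable and, for every $n\ge1$,*

$$\overline B_n\le\frac{U+C+V(E^\varepsilon-\overline E_n)}{\varepsilon}. \tag{12}$$

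*If it is also lossless, and so is among the schedules compared in $\mathbf P$, then*

$$\limsup_{n\to\infty}\overline B_n\le\frac{U+C}{\varepsilon}+\frac{V(E^\varepsilon-E^{\rm opt})}{\varepsilon}. \tag{13}$$

*Proof.* For every admissible $x$, Lemma 2 gives

$$\Lambda_t(x(t))\le\hat\Lambda_t(x(t))+\kappa\theta\le\hat\Lambda_t(x)+\kappa\theta\le\Lambda_t(x)+C.$$

This proves (a).

Next, square (2) and (3) entrywise. For non-negative scalars we have $(S-H)^2\le S^2+H^2$ and $([q-\mu]^++a)^2\le(q-\mu)^2+2qa+a^2$. With $L(t)=\frac12\|w(t)\|^2$, it follows from (6) and (10) that

$$\begin{aligned}
\mathbb E[L(t+1)-L(t)+VE(t)]&\le U+\mathbb E[\Lambda_t(x(t))]\\
&\le U+C+\mathbb E[G(w(t))].
\end{aligned} \tag{14}$$

The second step uses (a) and the independence of $w(t)$ and $\omega(t)$. All expectations are finite because $w(t)$ is bounded for each $t$. Averaging over $t<n$ and using $L(0)=0$ yields

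$$\frac{\mathbb E[L(n)]}{n}+V\overline E_n\le U+C+\frac1n\sum_{t<n}\mathbb E[G(w(t))]. \tag{15}$$

Now apply Lemma 1, which holds at every point $w$. The bound $G(w(t))\le VE^{\rm opt}$ gives (11). The bound $G(w(t))\le VE^\varepsilon-\varepsilon B(t)$ gives (12), and hence strong stability.

Either bound also gives $\mathbb E[L(n)]=O(n)$. Therefore $\overline{(S-H)}_n=\mathbb E[Z(n)]/n=O(n^{-1/2})$, which is balance.

Finally, in case (c) a lossless Algorithm 1 has just been shown to be feasible for $\mathbf P$. Thus $\liminf_n\overline E_n\ge E^{\rm opt}$, and (12) implies (13). ∎

Part (a) is [1, Theorem 3], and (11) and (13) give [1, (36) and (37)]. Setting $\delta=0$ gives the bounds of [1, Theorems 1 and 2].

*Remark 1:* Up to and including (12), the backlogs of the algorithm need only satisfy (3). Losslessness of the algorithm, which null-bit filling ensures, is used only to know that its long-run energy is at least $E^{\rm opt}$. The proof in [1, Appendix B] takes this same fact as given.

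*Remark 2:* In [1], time averages are presumed to converge. Restricting $\mathbf P$ to such schedules, or to causal ones, can only raise $E^{\rm opt}$, so (11) remains true. The proof of (13) is unchanged for any restricted class that contains Algorithm 1.

Two further consequences follow from the same inequalities. Neither is needed for Theorem 1. The first extends strong stability to the incentives, which the backlog bound of [1] does not cover.

**Corollary 1.** *Under the Slater condition, if all energy rates $\eta_i$ and $\eta_{ij}(t)$ are positive, then*

$$\sup_{n\ge1}\frac1n\sum_{t<n}\mathbb E\|Z(t)\|_\infty<\infty.$$

*Proof.* See Appendix A. ∎

The second replaces the peak energy $\theta$ in $C=2\kappa\theta$ by the optimal mean energy, at the cost of a smaller denominator.

**Corollary 2.** *If $\mathbf P$ is feasible and $V>\kappa$, then, for every $n\ge1$,*

$$\overline E_n\le E^{\rm opt}+\frac{U+2\kappa E^{\rm opt}}{V-\kappa}.$$

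*Proof.* See Appendix B. ∎

## V. CONCLUSION

For bounded i.i.d. states and bounded signaling delays, the guarantees of [1] were derived with their original constants, under the feasibility, Slater and losslessness conditions stated in Theorem 1. Outdated incentives change the price of energy by at most $2\delta\theta$, and weak duality bounds the expected per-slot minimum by the cost of any feasible schedule. Summing the quadratic drift then gives the tradeoff. Independence across slots is used only in the second step of (14), which is the step that would need replacing for stationary but correlated states.

## APPENDIX A

Let $c_i=\mathbb E\big[\eta_iF_i(t)+T\sum_j\eta_{ij}(t)C_{ij}(t)\big]$. A schedule with positive slack serves $Q_i^{(i)}$ at a positive mean rate, so device $i$ has nonzero capacity with positive probability. Hence $c:=\min_ic_i>0$.

Fix $w=(q,Z)$ with $q\ge0$ and $\sum_iZ_i=0$, as holds for every $w(t)$. Choose $i$ maximizing $Z_i$ and $s$ minimizing $Z_s$, so that $Z_s-Z_i\le-\|Z\|_\infty$. Evaluate (6) at the decision in which device $i$ gives all its capacity to the tasks of $s$ and all other devices idle. This gives

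$$G(w)\le V\theta+M\|q\|_1-c\|Z\|_\infty.$$

The left side of (15) is non-negative, so

$$\frac cn\sum_{t<n}\mathbb E\|Z(t)\|_\infty\le U+C+V\theta+M\overline B_n.$$

The right side is bounded uniformly in $n$ by (12).

## APPENDIX B

Let a superscript denote the value of $V$ used in (6). Lemma 2 states that $\Lambda_t^{V-\kappa}\le\hat\Lambda_t\le\Lambda_t^{V+\kappa}$. Since $x(t)$ minimizes $\hat\Lambda_t$,

$$\Lambda_t^{V-\kappa}(x(t))\le\min_{x\in\mathcal X(\omega(t))}\Lambda_t^{V+\kappa}(x).$$

The first step of (14) holds with any coefficient of $E(t)$. Use it with $V-\kappa$, and then use independence and Lemma 1 with $V+\kappa$. This gives

$$\mathbb E[L(t+1)-L(t)+(V-\kappa)E(t)]\le U+(V+\kappa)E^{\rm opt}.$$

Averaging over $t<n$ and dividing by $V-\kappa$ proves Corollary 2.

## REFERENCES

[1] X. Lyu, W. Ni, H. Tian, R. P. Liu, X. Wang, G. B. Giannakis, and A. Paulraj, "Distributed online optimization of fog computing for selfish devices with out-of-date information," *IEEE Trans. Wireless Commun.*, vol. 17, no. 11, pp. 7704–7717, 2018.

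[2] M. J. Neely and L. Golubchik, "Utility optimization for dynamic peer-to-peer networks with tit-for-tat constraints," in *Proc. IEEE INFOCOM*, 2011.

[3] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[4] M. J. Neely, "Stability and capacity regions for discrete time queueing networks," arXiv:1003.3396, 2010.

[5] M. J. Neely, "A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs," arXiv:1412.0791, 2014.

[6] L. Huang and M. J. Neely, "Max-Weight achieves the exact $[O(1/V),O(V)]$ utility-delay tradeoff under Markov dynamics," arXiv:1008.0200, 2010.

[7] S. Balseiro, H. Lu, and V. Mirrokni, "The best of many worlds: Dual mirror descent for online allocation problems," *Operations Research*, vol. 71, no. 1, 2023; arXiv:2011.10124.

[8] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," arXiv:1001.0960, 2010.

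[9] V. Valls and D. J. Leith, "Descent with approximate multipliers is enough: Generalising max-weight," arXiv:1511.02517, 2015.

[10] A. S. Bedi and K. Rajawat, "Asynchronous incremental stochastic dual descent algorithm for network resource allocation," arXiv:1702.08290, 2017.

[11] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, no. 12, pp. 1936–1948, 1992.
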